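# The Minimum Depth of Universal Planar Flows Is $d+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar flow is the simplest normalizing flow layer: it reads one linear function of its input and moves the input along one direction. We determine how many such layers are needed to approximate every density on $\mathbb R^d$, $d\ge2$, when the non-linearities may be chosen freely. The answer is $d+1$. This many smooth planar flows carry any density arbitrarily close to any other in total variation. With $d$ layers and a Gaussian input, the reachable densities are dense in the weak topology but nowhere dense in total variation, whatever the non-linearities and weights.

## 1 Introduction

A normalizing flow models a density as the image of a simple distribution under a composition of invertible layers. Planar flows (Rezende and Mohamed, 2015) are the smallest such layers, with one neuron each. They are therefore a natural place to ask how much depth an invertible model needs.

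Kong and Chaudhuri (2020) began the study of this question. They proved that one planar flow is a universal approximator when $d=1$. In higher dimensions they found an obstruction to exact transformation that applies when there are fewer than $d$ layers. Under norm constraints, they also proved depth lower bounds that are polynomials in $d$ of arbitrarily high degree. They asked whether flows with $d$ or more layers and arbitrary non-linearities are universal, and how many layers a given accuracy requires. Later work established universality at a depth that grows with the accuracy. To our knowledge, the minimum depth was not known for any $d\ge2$.

We determine it in every dimension, through three results.

First, $d$ planar flows are necessary and sufficient for universality in the weak topology. This is elementary and serves as a baseline.

Second, $d+1$ planar flows approximately transform any density into any other in total variation. The depth is independent of the source, the target and the accuracy. The same depth gives small KL divergence for bounded, compactly supported targets. For total variation, a single fixed non-linearity suffices.

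Finally, $d$ planar flows are not enough. From a Gaussian, or any positive continuous source with exponential tails, they fail to approximate an open dense set of targets. The proof assumes no bound on weights or Lipschitz constants.

For a Gaussian source and $d\ge2$, the results are as follows.

| Depth | Weak topology | Total variation |
|---|---|---|
| at most $d-1$ | not dense | nowhere dense |
| $d$ | dense | nowhere dense |
| at least $d+1$ | dense | dense |

### 1.1 Related Work

The closest positive results come from control theory. A single-neuron ReLU neural ODE with piecewise constant controls is a composition of ReLU planar flows. Ruiz-Balet and Zuazua (2023) proved that these are universal in $\ell_1$ norm. Álvarez-López et al. (2025) obtained convergence in relative entropy, and Geshkovski and Ruiz-Balet (2026) approximated a map together with its pushforward. Álvarez-López et al. (2026) gave criteria for total variation universality of general control families. These works allow the number of layers to grow as the error shrinks. Like Ruiz-Balet and Zuazua, we begin by reducing to piecewise constant densities.

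Bailey and Telgarsky (2018) and Perekrestenko et al. (2020) use fine subdivisions of one input coordinate to select a point of a high-dimensional target. Koehler et al. (2021) store information in low-order digits to show that three affine couplings are universal in Wasserstein distance. We borrow this kind of encoding. The additional difficulty here is to erase it again, which total variation requires.

## 2 Preliminaries

### 2.1 Definitions and Notation

Throughout, $d\ge2$. We write $f\#q$ for the density of $f(X)$ when $X\sim q$, $|E|$ for Lebesgue measure, and $e_1,\dots,e_d$ for the standard basis.

**Planar Flows.** A planar flow is a map
$$f(z)=z+u\,h(w^\top z+b),$$
where $u,w\in\mathbb R^d$, $b\in\mathbb R$, and $h$ is continuous. Except in Corollary 4.3, we absorb $b$ into $h$. The *profile* of $f$ is $g(s)=s+(w^\top u)h(s)$. We require $g$ to be a bijection of $\mathbb R$ with $g$ and $g^{-1}$ locally absolutely continuous, so that the change-of-variable formula holds in both directions. Then
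$$w^\top f(z)=g(w^\top z),\qquad \det J_f(z)=g'(w^\top z),\qquad f^{-1}(y)=y-u\,h\big(g^{-1}(w^\top y)\big).$$
If $w^\top u=0$, the flow is a *shear*, and it is invertible for every $h$.

Let $\mathcal F_T$ be the set of compositions of $T$ planar flows, each with its own non-linearity. Let $\mathcal F_T^\infty$ be the subset in which every $h$ is smooth and compactly supported and every $g'$ is positive. Both sets increase with $T$. Both are closed under inversion and under conjugation by $z\mapsto\lambda z+c$.

### 2.2 Problem Statement

We seek the least $T$ such that, for all densities $q,p$ on $\mathbb R^d$ and all $\epsilon>0$, some $f\in\mathcal F_T$ satisfies
$$\|f\#q-p\|_1\le\epsilon .$$
We also ask the same question with $q$ fixed to be Gaussian, and with weak convergence in place of the $\ell_1$ norm.

### 2.3 Challenges

A planar flow has two invariances:
$$f(z+\delta)=f(z)+\delta\ \text{ if }\delta\perp w,\qquad \ell^\top f(z)=\ell^\top z\ \text{ if }\ell\perp u. \tag{1}$$
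With about $d$ layers, each direction can be read only about once. A construction therefore cannot first pass over the coordinates to remove the dependencies of $q$, and then pass again to create those of $p$. One reading must do both jobs.

For the lower bound, $d$ layers can already read and write every direction. They are also weakly universal, so no weakly continuous statistic separates them from a target. Their weights may diverge and their directions may become almost parallel, so we cannot pass to a limiting flow.

## 3 Weak Approximation with $d$ Layers

**Theorem 3.1 (Weak Universality).** *For every density $q$, the set $\{f\#q:f\in\mathcal F_d^\infty\}$ is weakly dense in the probability measures on $\mathbb R^d$. The set $\{f\#q:f\in\mathcal F_{d-1}\}$ is not.*

The construction concentrates the mass near finitely many points, so its total variation distance from a fixed density is close to one. The proof is in Appendix A.1.

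## 4 Universal Approximation with $d+1$ Layers

### 4.1 General Smooth Non-linearity

**Theorem 4.1 (Universal Approximation).** *For any densities $q,p$ on $\mathbb R^d$ and any $\epsilon>0$, there exists $f\in\mathcal F_{d+1}^\infty$ with $\|f\#q-p\|_1\le\epsilon$.*

To see the idea, suppose both densities are constant on the cells of the integer grid. The first layer cuts the source into thin slabs and assigns a target cell $y$ to each slab. It translates the slab by a large offset whose digits record $y$.

Layer $j$, for $2\le j\le d-1$, then sees the sum $x_j+y_j$, where $x_j$ is the source cell index in coordinate $j$. It cannot recover either summand. However, subtracting the sum from the $j$-th digit of the offset turns $y_j$ into $-x_j$. A single shear thus erases a target digit and records a source digit.

Layer $d$ turns the offsets toward the last axis. Layer $d+1$ removes them and stacks the pieces into the target.

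The errors can be controlled well enough to bound the maximum likelihood objective.

**Theorem 4.2 (Approximation in KL Divergence).** *Let $q$ be a positive continuous density and $p$ a bounded density with compact support. For any $\epsilon>0$, there exists $f\in\mathcal F^\infty_{d+1}$ with $\mathrm{KL}(p\,\|\,f\#q)\le\epsilon$.*

### 4.2 Fixed Non-linearity

The enumeration device of Maiorov and Pinkus (1999) removes the dependence of the non-linearity on the target.

**Corollary 4.3.** *There is one smooth function $h_*$ such that, for any $d,q,p$ and $\epsilon>0$, a composition $f$ of $d+1$ planar flows with non-linearity $h_*$ satisfies $\|f\#q-p\|_1\le\epsilon$.*

The proofs for this section are in Appendix A.2.

## 5 Approximation Capacity of $d$ Layers

**Assumption 1.** *The density $q$ is positive and continuous, and $q(x)\le Ce^{-c\|x\|}$ for some $C,c>0$.*

Gaussians and finite mixtures of Gaussians satisfy this assumption.

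**Theorem 5.1 (Lower Bound).** *Under Assumption 1, the set $\{f\#q:f\in\mathcal F_d\}$ is nowhere dense in the space of densities with the $\ell_1$ norm.*

Finite Gaussian mixtures are dense, so some of them cannot be approximated. The same holds for smooth, compactly supported densities. By Pinsker's inequality, the depth in Theorem 4.2 is also optimal.

The proof, in Appendix A.3, has three stages.

1. For a suitable target, the invariances (1) force the output of an accurate flow to be almost a function of $w_1^\top X$ alone.
2. The displacement $f(X)-X$ is a sum of only $d$ vectors, so linear functionals isolate the first and last layers. This forces $w_1$ and $w_d$ to become parallel.
3. They cannot be exactly parallel. We compare the two densities at the scale of the small angles that remain. The comparison shows that the target cannot have both a sharp peak and a heavy tail, and an arbitrarily small perturbation gives it both.

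The two bounds also settle a question about ReLU flows. Call a run of consecutive planar flows a *block* if their vectors $u$ are all parallel and their vectors $w$ are all parallel.

**Corollary 5.2 (ReLU Non-linearity).** *Under Assumption 1, ReLU planar flows of unrestricted depth are universal in $\ell_1$ norm when arranged in $d+1$ blocks, but not when arranged in $d$ blocks.*

**Remark.** A Sylvester flow $z+Ah(B^\top z+b)$ in the parameterization of van den Berg et al. (2018) has $B^\top A$ triangular. It is therefore a composition of planar flows, one per neuron. Theorem 5.1 applies to stacks of these flows with at most $d$ neurons in total.

## 6 Additional Related Work

*Coupling flows.* Teshima et al. (2020) and Ishikawa et al. (2023) proved universality results for coupling-based models. Draxler et al. (2024) emphasized that weak universality need not give universality in KL divergence. A coupling layer contains an arbitrary function of many variables, whereas our entire flow contains $d+1$ functions of one variable.

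*Minimal networks.* Cheng et al. (2026) show that $d+1$ hidden neurons are optimal for uniform approximation of scalar functions with a specially designed activation. Their networks are not invertible, and their result does not control densities.

## 7 Conclusions

For every $d\ge2$, the minimum depth of a universal planar flow is $d+1$ in total variation and $d$ in the weak topology. In particular, the high-degree polynomial lower bounds of Kong and Chaudhuri (2020) for local planar flows come from their norm constraints.

Our construction pays for its small depth with large offsets and non-linearities that have many pieces. It makes no claim about training or exact transformation. Two questions remain open: the trade-off between depth and conditioning just above $d+1$, and whether a trainable affine map can replace one of the planar layers.

## A Appendix

### A.1 Proof of Theorem 3.1

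It suffices to approximate a measure with masses $m_k$ at finitely many points $y^k$ whose first coordinates are strictly increasing. Fix $\epsilon\in(0,1)$. Choose $N$ so that $[-N,N]^d$ contains the points and has $q$-mass at least $1-\epsilon$. Choose disjoint, increasing, compact intervals $I_k$ whose masses under the first marginal of $q$ differ from the $m_k$ by at most $\epsilon$ in total. Finally, choose $\Lambda\ge1$ with $\Lambda(y_1^{k+1}-y_1^k)>4(N+1)$ for all $k$.

The first layer has $u=w=e_1$ and maps $I_k$ to within $\epsilon/\Lambda$ of $y_1^k$. For $j\ge2$, layer $j$ has $u=e_j$ and $w=\Lambda e_1+e_j$. Its profile maps $\Lambda y_1^k+[-N-1,N+1]$ to within $\epsilon$ of $\Lambda y_1^k+y_j^k$. These intervals and their images are disjoint and in the same order, so smooth increasing profiles exist. Every point of the cube with first coordinate in $I_k$ ends within $2\epsilon$ of $y^k$ in each coordinate. This proves density.

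If $f\in\mathcal F_{d-1}$, some unit vector $a$ is orthogonal to every $w$, so $f$ commutes with translations along $a$. The preimage of a ball of radius $t$ meets each line parallel to $a$ in length at most $2t$. Its $q$-mass therefore tends to zero with $t$, uniformly in $f$. Hence a target concentrated in a small ball cannot be approximated. ∎

### A.2 Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

A *histogram* on $Q=[0,N]^d$ is a density supported on $Q$ that equals a positive constant on each unit cell.

**Lemma A.1.** *Let $\hat q,\hat p$ be histograms on $Q$. There is a constant $C$ with the following property. For every large integer $R$ and every $\eta>0$, there are $f\in\mathcal F^\infty_{d+1}$ and sets $E_0,E_1\subset Q$ with $|E_0|\le\eta$ and $|E_1|\le C/R$ such that:*

1. *$\hat p(f(X))\det J_f(X)=\hat q(X)$ on $Q\setminus(E_0\cup E_1)$;*
2. *$\|f\|\le C$ on $Q\setminus E_0$;*
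3. *$\|f\|\le R^C$ and $\det J_f\ge R^{-C}$ on $Q$.*

*Every layer has $w^\top u\in\{0,1\}$.*

**Proof of Theorem 4.1.** Approximate $q$ and $p$ within $\epsilon/3$ by positive piecewise constant densities $\hat q,\hat p$ on a common cubical grid. After a common rescaling and translation, they are histograms. By property 1, $f\#\hat q=\hat p$ on the image of $Q\setminus(E_0\cup E_1)$. Hence
$$\|f\#\hat q-\hat p\|_1\le2\int_{E_0\cup E_1}\hat q\le\epsilon/3$$
for large $R$ and small $\eta$. Since $\|f\#q-f\#\hat q\|_1=\|q-\hat q\|_1$, the theorem follows. ∎

**Proof of Theorem 4.2.** Let $\epsilon<1/4$. Take a cube $Q$ that contains the support of $p$ and has $q$-mass at least $e^{-\epsilon/2}$. On a grid in $Q$, let $\hat q$ be the normalized cell average of $q$. Let $\bar p$ be the cell average of $p$, and set $\hat p=(1-\epsilon)\bar p+\epsilon/|Q|$.

For a fine grid, continuity gives $\hat q\le e^\epsilon q$ on $Q$. Since $\bar p\to p$ boundedly and almost everywhere, we also have
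$$\mathrm{KL}(p\|\hat p)\le\int p\log p-\int\bar p\log\bar p-\log(1-\epsilon)\le2\epsilon .$$
Rescale, and apply Lemma A.1 with $\hat p$ as the source and $\hat q$ as the target. Then
$$\mathrm{KL}(p\,\|\,f^{-1}\#q)=\mathrm{KL}(p\|\hat p)+\int p\log\frac{\hat p}{(q\circ f)\det J_f}.$$
The last logarithm is at most $\epsilon$ outside $E_0\cup E_1$ and at most $O(\log R)$ on $E_1\setminus E_0$. On $E_0$ it is bounded above by a constant that depends on $R$ but not on $\eta$. Since $p$ is bounded, taking $R$ large and then $\eta$ small makes the divergence at most $4\epsilon$. The required flow is $f^{-1}$. ∎

**Proof of Corollary 4.3.** In the proof of Theorem 4.1, we may use grids and histograms with rational data and take $\eta=1/R$. Only countably many non-linearities then occur, over all dimensions. Those in layers with $w^\top u=1$ satisfy $h'>-1$. For the shears, we arrange $h'>-1$ by moving a constant factor from $h$ to $u$.

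To each non-linearity attach a compact interval that contains its support and every argument it receives from inputs in the corresponding cube. Translate these intervals to be at mutual distance at least one, and let $h_*$ be the sum of the translated functions. Then $h_*$ is smooth and $s+h_*(s)$ is an increasing diffeomorphism. Suitable shifts $b$ reproduce each flow on its cube, which is all the proof of Theorem 4.1 uses. ∎

#### Proof of Lemma A.1

Constants in $O(\cdot)$ depend only on $\hat q$ and $\hat p$. We first allow jumps in the non-linearities and remove them at the end.

**Step 1: slabs.** Consider the distribution function of the first coordinate under $\hat q$, and that of the last coordinate under $\hat p$. Cut $[0,1]$ at the values of both functions at the integers, and pull the pieces back. This gives partitions $I_1<\dots<I_M$ and $J_1<\dots<J_M$ of $[0,N]$. Each interval lies in a unit cell, and the slabs $\{X_1\in I_\tau\}$ and $\{Y_d\in J_\tau\}$ have the same mass $m_\tau$.

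Index the cells in the remaining coordinates by $x=(x_2,\dots,x_d)$ for the source and by $y=(y_1,\dots,y_{d-1})$ for the target. On the two slabs,
$$\hat q=\frac{m_\tau q_\tau(x)}{|I_\tau|},\qquad \hat p=\frac{m_\tau p_\tau(y)}{|J_\tau|}, \tag{2}$$
where $q_\tau$ and $p_\tau$ are positive probability vectors. Subdivide further as follows.

- Split $I_\tau$ into intervals $I_{\tau,y}$ of length $|I_\tau|p_\tau(y)$, in the lexicographic order of $(y_2,\dots,y_{d-1},y_1)$.
- Split $J_\tau$ into intervals $J_{\tau,x}$ of length $|J_\tau|q_\tau(x)$, in the lexicographic order of $\big(((-1)^jx_j)_{j=2}^{d-1},\,x_d\big)$.

For $1\le j\le d-1$, put
$$v_j=e_1-\sum_{i=2}^{j}R^{i-d}e_i+\sum_{i=j+1}^{d-1}R^{i-d}e_i=e_1+O(1/R).$$
Fix an input $X\in Q$ with $X_1\in I_{\tau,y}$. We show that its image after $j\le d-1$ layers is
$$(Y_1,\dots,Y_j,X_{j+1},\dots,X_d)+c_jv_j+O(1/R),\qquad c_j=R^{d-j}n_j+\sum_{i=j+1}^{d-1}R^{d-i}y_i . \tag{3}$$
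Here $n_j$ is an integer, each $Y_i$ is $O(1)$, and the error vanishes in the first and last coordinates.

**Step 2: the first layer.** Take $w=e_1$, $u=v_1$ and $n_1=\tau$. Let the profile $g_1$ map $I_{\tau,y}$ affinely and increasingly onto $c_1+[y_1,y_1+1]$. The chosen order makes $g_1$ increasing for large $R$. Set $Y_1=g_1(X_1)-c_1$. The output is $X+(c_1+Y_1-X_1)v_1$, which has the form (3).

**Step 3: exchanging digits.** For $2\le j\le d-1$, take the shear
$$w=e_j,\qquad u=\tfrac12(v_{j-1}+v_j),\qquad h(s)=-R^{d-j}\big(\lfloor s\rfloor+R[s/R]\big),$$
where $[\cdot]$ denotes the nearest integer. By (3), this layer reads
$$s=Rn_{j-1}+y_j+X_j+O(1/R),$$
so $[s/R]=n_{j-1}$. Define
$$x_j=\lfloor s\rfloor-Rn_{j-1}-y_j,\qquad Y_j=X_j-x_j+y_j,\qquad n_j=-Rn_{j-1}-x_j .$$
We always have $-1\le x_j\le N$. Moreover $x_j=\lfloor X_j\rfloor$ unless $X_j$ is within $O(1/R)$ of an integer. Now
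$$h(s)=-R^{d-j}(2Rn_{j-1}+x_j+y_j)=c_j-c_{j-1}.$$
The vectors $v_{j-1},u,v_j$ agree outside coordinate $j$, so (3) holds in those coordinates. Coordinate $j$ does not change, and it also has the required form:
$$Y_j-R^{j-d}c_j=Y_j-n_j+O(1/R)=s+O(1/R).$$

**Step 4: turning the offset.** We have reached $c_{d-1}=Rn_{d-1}$. Put
$$n=(-1)^dn_{d-1}=R^{d-2}\tau+\sum_{j=2}^{d-1}(-1)^jR^{d-1-j}x_j . \tag{4}$$
Layer $d$ is the shear with $w=e_1$, $u=e_d$ and $h(s)=(-1)^dR^2[s/R]$. It reads $Y_1+Rn_{d-1}$ and adds $R^2n$ to the last coordinate. With $u_*=e_d+(-1)^dv_{d-1}/R$, the state becomes
$$(Y_1,\dots,Y_{d-1},X_d)+R^2n\,u_*+O(1/R).$$

**Step 5: stacking.** The last layer has $w=e_d$ and $u=u_*$. For each slab $\tau$ and cell $x$, define $n$ by (4) and consider the increasing affine map from $R^2n+[x_d,x_d+1]$ onto $J_{\tau,x}$. Let the profile $g$ agree with this map, except within $1/R$ of the endpoints.

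For large $R$, these intervals and their images are in the same order. The gaps between the trimmed intervals have length $O(R^d)$, and the gaps between their images have length at least a constant times $1/R$. So $g$ extends to a smooth increasing diffeomorphism, equal to the identity far away, with $|g(s)-s|\le2R^{d+1}$ everywhere and
$$g'\ge R^{-d-2},\qquad |g|\le N+1\qquad\text{on }[-R^{d+1},R^{d+1}].$$
This layer reads $s=R^2n+X_d$. Since $u_*=e_d+O(1/R)$, its output is
$$(Y_1,\dots,Y_{d-1},g(s))+O(1/R),$$
with no error in the last coordinate. In particular, the output is bounded.

Let $E_1$ be the set where one of $Y_1,X_2,\dots,X_d$ is within $C'/R$ of an integer, for a large constant $C'$. Then $|E_1|=O(1/R)$. Outside $E_1$, the index $x$, with $x_d=\lfloor X_d\rfloor$, is the true source cell. The output lies in cell $y$ of the target slab $\tau$. The shears have determinant one, so the total determinant is
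$$\frac{|J_\tau|q_\tau(x)}{|I_\tau|p_\tau(y)} .$$
Together with (2), this is property 1.

**Step 6: smoothing.** The first $d$ non-linearities receive arguments in a bounded range, which contains finitely many breakpoints. Smooth them in small neighborhoods of these points and make them compactly supported. We can do so with $g_1'$ bounded below by a positive constant on $[0,N]$ and with every $|h|$ at most a fixed power of $R$. This gives property 3.

Let $E_0$ be the set of inputs whose unsmoothed trajectory enters one of these neighborhoods. The first $d$ unsmoothed layers are piecewise affine and nonsingular. Hence $|E_0|\le\eta$ when the neighborhoods are small enough. Nothing changes outside $E_0$, so properties 1 and 2 hold. ∎

### A.3 Proof of Theorem 5.1

**Lemma A.2 (Hard Targets).** *There is an $\ell_1$-dense set of densities $p$ with the following properties. Here $S=\{p>0\}$, and $c>0$ may depend on $p$.*

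- **(P1)** *$S$ is open and $p$ is continuous almost everywhere. Every line meets $S$ in infinite length and meets $\partial S$ in a locally finite set.*
- **(P2)** *If $a$ is a unit vector and the sets $\{r:y+ra\in S\}$ and $\{r:y'+ra\in S\}$ agree almost everywhere, then $y=y'$.*
- **(P3)** *$\int_{\|y\|\le t}p\ge c\sqrt t$ for $0<t\le1$.*
- **(P4)** *For all large $L$, if a set $G$ meets every line in some fixed direction in length at most $L$, then $\int_{\mathbb R^d\setminus G}p\ge cL^{-d}$.*

It suffices to show that no such $p$ lies in the closure of $\{f\#q:f\in\mathcal F_d\}$. Suppose instead that a sequence of flows $f=f_d\circ\dots\circ f_1$ satisfies $\|f\#q-p\|_1\to0$.

**Conventions.** We suppress the sequence index. Limits of random quantities are in probability. A statement holds *w.h.p. on an event* if the probability that the event occurs and the statement fails tends to zero. Limits on an event are understood in the same way.

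Rescale the non-linearities so that all $u_j,w_j$ are unit vectors. Choose unit vectors
$$a_1\perp w_2,\dots,w_d,\qquad a_d\perp w_1,\dots,w_{d-1},\qquad \ell_1\perp u_2,\dots,u_d,\qquad \ell_d\perp u_1,\dots,u_{d-1}.$$
Pass to a subsequence on which all these vectors converge. Put
$$X\sim q,\qquad Y=f(X),\qquad \xi=w_1^\top X,\qquad \zeta=w_d^\top Y .$$
The densities of $\xi$ and $\zeta$ converge in $\ell_1$. By (1),
$$\ell_1^\top(Y-X)=H(\xi),\qquad \ell_d^\top(Y-X)=K(\zeta), \tag{5}$$
where $H=(\ell_1^\top u_1)h_1$ and $K=(\ell_d^\top u_d)\,h_d\circ g_d^{-1}$. In particular, $H(\xi)$ and $K(\zeta)$ are tight.

Call a sequence of functions $\phi$ *almost monotone* if $\phi(s)-cs$ is monotone for some bounded sequence $c$.

**Lemma A.3 (Transfer).** *Let $\delta$ be a bounded sequence of vectors. A statement that holds w.h.p. at $X$ also holds w.h.p. at $X+\delta$. It also holds w.h.p. at $f^{-1}(Y+\delta)$ on the event $Y+\delta\in S$. Tightness transfers in the same way.*

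**Lemma A.4 (Rigidity).** *For every bounded sequence $\delta\perp w_1$, we have $f(X+\delta)-f(X)\to0$.*

**Lemma A.5 (End Layers).** *Eventually $w_d^\top a_d\ne0$, and $K$ is almost monotone. If $w_1^\top a_1\to0$, then $H$ is almost monotone too.*

**Lemma A.6 (Almost Monotone Functions).** *Let $\phi$ be almost monotone and let $\theta>0$ be a bounded sequence.*

*(a) Suppose the density of $A$ converges in $\ell_1$, that $A'-A=o_P(\theta)$, and that $\phi(A)$ and $\phi(A')$ are tight. Then $\phi(A')-\phi(A)=o_P(\theta)$.*

*(b) Fix $B\ge1$. Call $s$ good if some $s'$ satisfies $\theta/B\le s'-s\le B\theta$ and $|\phi(s')-\phi(s)|\le B\theta$. For any interval $I$, the $B\theta$-neighborhood of $\{s\pm\phi(s):s\in I\text{ good}\}$ has measure at most $C(|I|+\theta)$. The constant $C$ depends only on $B$ and the bound on $c$.*

**Proof of Theorem 5.1.** For a unit vector $\delta\perp w_1$, write $Y'=f(X+\delta)$ and $\zeta'=w_d^\top Y'$. By (5),
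$$\ell_1^\top(Y'-Y)=\ell_1^\top\delta,\qquad K(\zeta')-K(\zeta)=\ell_d^\top(Y'-Y)-\ell_d^\top\delta. \tag{6}$$

**Step 1: four directions merge.** Lemma A.4 gives $Y'-Y\to0$, so $\ell_1^\top\delta\to0$. Lemmas A.5 and A.6(a), with $\theta=1$, give $K(\zeta')-K(\zeta)\to0$, so $\ell_d^\top\delta\to0$. This holds for every sequence of unit vectors $\delta\perp w_1$. After choosing signs, we therefore have $\ell_1-w_1\to0$ and $\ell_d-w_1\to0$. Hence
$$\xi=w_1^\top Y-K(w_d^\top Y)+o_P(1).$$

Let $\lambda e$ be the component of $w_1$ orthogonal to $w_d$, with $\lambda\ge0$ and $e\perp w_d$ a unit vector. Suppose $\lambda\ge\lambda_0>0$ along a subsequence. The set
$$G=\{y:|w_1^\top y-K(w_d^\top y)|\le L+1\}$$
meets each line parallel to $e$ in length at most $2(L+1)/\lambda_0$. Its complement has $p$-mass at most $\Pr(|\xi|>L)+o(1)$. By Assumption 1, this contradicts (P4) for large $L$.

So $\lambda\to0$. After choosing the sign of $w_d$,
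$$\theta:=\max\big(\|\ell_1-w_1\|,\ \|\ell_d-w_1\|,\ \|w_d-w_1\|\big)\to0 .$$
We have $\theta>0$, because $w_d^\top a_d\ne0=w_1^\top a_d$. Also $|w_1^\top a_1|=|(w_1-w_d)^\top a_1|\le\theta$. By Lemma A.5, both $H$ and $K$ are almost monotone.

Since $Y'-Y\to0$, and $w_d-\ell_1$ and $\ell_d-\ell_1$ are $O(\theta)$, equation (6) gives
$$\zeta'-\zeta=\ell_1^\top\delta+o_P(\theta),\qquad K(\zeta')-K(\zeta)=(\ell_1-\ell_d)^\top\delta+o_P(\theta). \tag{7}$$
Along a subsequence, either $\|\ell_1-w_1\|\ge c_0\theta$ for a constant $c_0>0$, or $\|\ell_1-w_1\|=o(\theta)$.

**Step 2: the first case contradicts the peak.** Take $\delta$ along the component of $\ell_1$ orthogonal to $w_1$. By (7), w.h.p. $\zeta$ is good for $K$ in the sense of Lemma A.6(b), with a constant $B\ge3$ depending only on $c_0$.

Fix $t\in(0,1]$. If $\|Y\|\le t$, then $|\zeta|\le t$, and (5) shows that $\ell_d^\top X$ is within $2\theta$ of $\zeta-K(\zeta)$. So w.h.p. on this event, $\ell_d^\top X$ lies in a deterministic set of measure at most $C(2t+\theta)$. The one-dimensional marginals of $q$ are uniformly bounded. In the limit we obtain
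$$\int_{\|y\|\le t}p\le C't,$$
with $C'$ independent of $t$. This contradicts (P3).

**Step 3: the second case contradicts the tail.** Now (7) gives $\zeta'-\zeta=o_P(\theta)$ for every unit $\delta\perp w_1$. Lemma A.6(a) and (7) then give $\ell_d^\top\delta=o(\theta)$. Thus $\|\ell_d-w_1\|=o(\theta)$. Consequently $\theta=\|w_d-w_1\|$ eventually, and $\lambda/\theta\to1$. By (5),
$$H(\xi)=w_1^\top Y-\xi+o_P(\theta)=K(\zeta)+o_P(\theta). \tag{8}$$

Fix $r\in(0,1)$. On the event $Y+re\in S$, put $\xi^*=w_1^\top f^{-1}(Y+re)$. By Lemma A.3, (8) also holds at $f^{-1}(Y+re)$. The value of $\zeta$ there is unchanged, since $e\perp w_d$. Subtracting the two instances of (8) gives
$$H(\xi^*)-H(\xi)=o_P(\theta),\qquad \xi^*-\xi=r\theta+o_P(\theta).$$
So w.h.p. on this event, $\xi$ is good for $H$ at scale $r\theta$ with $B=2$, and $w_1^\top Y$ is within $r\theta$ of $\xi+H(\xi)$.

For $L\ge1$, Lemma A.6(b) gives a set $E$ with $|E|\le CL$ and
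$$\Pr(w_1^\top Y\notin E)\le\Pr(|\xi|>L)+\Pr(Y+re\notin S)+o(1).$$
The constant $C$ is independent of $r$ and $L$. By (P4), the left side is at least $c'L^{-d}-o(1)$. The first term on the right is exponentially small in $L$. The second is at most $\sup_{\|\delta\|\le r}\|p(\cdot+\delta)-p\|_1+o(1)$. Choosing $L$ large and then $r$ small gives a contradiction. ∎

#### Proof of Lemma A.2

Let the centers $z_k$ cycle through $0,e_1,\dots,e_d$. For $k_0\ge1$, remove a sequence of shells:
$$S=\mathbb R^d\setminus\bigcup_{k\ge k_0}\{y:10^k\le\|y-z_k\|\le10^k+1\}.$$
For a continuous, compactly supported density $p_0$ and $\epsilon>0$, take
$$p(y)\propto 1_S(y)\left(p_0(y)+\frac{\epsilon}{\|y\|^{d-1/2}(1+\|y\|)}\right).$$
This is integrable, and it tends to $p_0$ as $\epsilon\to0$ and $k_0\to\infty$. Properties (P1) and (P3) are immediate.

For (P2), when $k$ is large the line $y+ra$ crosses the $k$-th shell in two intervals, located at $r=\pm10^k+O(1)$. The product of their inner endpoints is $\|y-z_k\|^2-10^{2k}$. Equal sections therefore give $\|y-z_k\|=\|y'-z_k\|$ for all large $k$. The distances to $0,e_1,\dots,e_d$ determine a point, so $y=y'$.

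For (P4), let $e$ be the given direction. Consider the segments $y_0+[4L,8L]e$ with $y_0\perp e$ and $\|y_0\|\le1$. For large $L$, each meets $S\setminus G$ in length at least $L$. On that part, $p$ is at least a constant times $L^{-d-1/2}$. Integrating over $y_0$ proves (P4). ∎

#### Proof of Lemma A.3

Call a sequence of sets *thin* if its measure in every fixed ball tends to zero. For a fixed density $\rho$, we have $\int_E\rho\to0$ exactly when $E\cap\{\rho>0\}$ is thin. Bounded translations preserve thinness.

Let $E$ be the set where the statement fails. Since $q>0$, the sequence $E$ is thin, which gives the first claim. Also $\int_{f(E)}p\to0$, so $f(E)\cap S$ is thin, which gives the second. For tightness of a quantity $\psi$, apply this to the statement $|\psi|\le L$ for an arbitrary sequence $L\to\infty$. ∎

#### Proof of Lemma A.4

Write $F=f_d\circ\dots\circ f_2$ and $\Psi(y)=f(f^{-1}(y)+\delta)$. By (1), $\Psi(y)=F(F^{-1}(y)+\delta)$. Hence $\Psi$ commutes with translations along $a_1$.

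Let $Y'=\Psi(Y)=f(X+\delta)$. By Lemma A.3, $Y'$ is tight and lies in $S$ w.h.p. Thus $\{y\in S:\Psi(y)\notin S\}$ is thin. It follows that for every fixed $r$,
$$\Pr(Y+ra_1\in S,\ Y'+ra_1\notin S)\to0 .$$
Apply the same argument to $-\delta$ and transfer its conclusion to $X+\delta$. This gives the same limit with $Y$ and $Y'$ exchanged.

Let $(V,V')$ be any subsequential weak limit of $(Y,Y')$, and let $a$ be the limit of $a_1$. By the portmanteau theorem, almost surely there is no rational $r$ for which one of $V+ra$ and $V'+ra$ lies in $S$ while the other lies outside $\overline S$. By (P1), the two sections agree almost everywhere. By (P2), $V=V'$. Hence $Y'-Y\to0$. ∎

#### Proof of Lemma A.5

We use the following statement twice, once for $f$ and once for $f^{-1}$.

**Claim.** *Let $(\rho,\rho')$ be $(q,p)$ or $(p,q)$, and let $Z\sim\rho$. Let $\Phi=\varphi\circ F$ be a sequence of flows with $\|\Phi\#\rho-\rho'\|_1\to0$. Assume that $\varphi(z)=z+uh(w^\top z)$ with unit vectors $u,w$, and that $F$ commutes with translations along a unit vector $a$. Suppose that for every fixed $r$,*
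$$\Phi(Z+ra)-\Phi(Z)\to0\quad\text{on }A_r=\{\rho(Z+ra)>0\}.$$
*Then eventually $w^\top a\ne0$, and $s=w^\top F(Z)$ satisfies $|s|\to\infty$.*

*Proof of the Claim.* We may pass to subsequences, so assume that the vectors converge. Let $g$ be the profile of $\varphi$ and put $\sigma=w^\top a$. Let $\omega(r)=\sup_{\|\delta\|\le r}\|\rho(\cdot+\delta)-\rho\|_1$. Then $\omega(r)\to0$ as $r\to0$, and $\Pr(A_r)\ge1-\omega(r)$ for $r>0$.

The hypothesis says that $ra+u\,(h(s+r\sigma)-h(s))\to0$ on $A_r$. So $\sigma\ne0$ eventually. After changing the signs of $u$ and $h$ if necessary, $u-a\to0$ and $h(s+r\sigma)-h(s)\to-r$ on $A_r$. With $\mu=w^\top u/\sigma$, we get
$$D_r:=\left|\frac{g(s+r\sigma)-g(s)}{r\sigma}\right|=|1-\mu+\mu\,o_P(1)|\quad\text{on }A_r. \tag{9}$$

Next we compare $D_r$ with $|g'(s)|$. Let $m$ and $\pi$ be the densities of $s$ and of $g(s)=w^\top\Phi(Z)$. Let $\bar m(s)$ be the average of $m$ between $s$ and $s+r\sigma$, and let $\bar\pi$ be the average of $\pi$ over the image of that interval. Then
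$$m(s)=\pi(g(s))\,|g'(s)|,\qquad \bar m(s)=\bar\pi D_r .$$

On $A_r$, the length of the image interval tends to zero. Also, $\pi$ converges in $\ell_1$ to a density $\pi_\infty$. Apply Lebesgue's differentiation theorem to $\pi_\infty$ and the Hardy–Littlewood weak $(1,1)$ inequality to $\pi-\pi_\infty$. They give $\bar\pi/\pi(g(s))\to1$ on $A_r$.

Translating $Z$ by $ta$ translates $s$ by $t\sigma$, so $\|\bar m-m\|_1\le\omega(r)$. Altogether,
$$D_r=|g'(s)|\,\frac{\bar m(s)}{m(s)}\,(1+o_P(1))\ \text{ on }A_r,\qquad \mathbb E\left|\frac{\bar m(s)}{m(s)}-1\right|\le\omega(r). \tag{10}$$

Suppose that $|1-\mu|$ stays away from zero along a subsequence. Combine (9) and (10), taking the limit along the sequence and then letting $r\to0$. We obtain $|g'(s)|/|1-\mu|\to1$.

We also have
$$\frac{\rho'(\Phi(Z))\,|\det J_\Phi(Z)|}{\rho(Z)}\to1, \tag{11}$$
because the expected distance of this ratio from one is at most $\|\Phi\#\rho-\rho'\|_1$. By the proof of Lemma A.3, both limits also hold at $Z+ra$ on $A_r$, for every real $r$.

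The Jacobian of $F$ is the same at $Z$ and at $Z+ra$. The two values of $\rho'\circ\Phi$ have ratio tending to one, by the hypothesis and the almost everywhere continuity of $\rho'$. Hence $\rho(Z+ra)/\rho(Z)\to1$ on $A_r$. For the limiting direction $a_\infty$, this means that for every $r$,
$$\rho(Z+ra_\infty)\in\{0,\rho(Z)\}\quad\text{almost surely.}$$
The set $\{\rho>0\}$ meets every line in infinite length. By Fubini's theorem, this contradicts the integrability of $\rho$.

Therefore $\mu\to1$. Now (9) and (10) give $g'(s)\to0$, and so $m(s)\to0$. For any $L,\epsilon>0$,
$$\Pr(|s|\le L)\le\Pr(m(s)>\epsilon)+2L\epsilon .$$
This proves the Claim.

*The last layer.* Since $a_d\perp w_1$, Lemma A.4 lets us apply the Claim to $f$ with $a=a_d$. Thus $w_d^\top a_d\neq0$ eventually, and $s=g_d^{-1}(\zeta)$ satisfies $|s|\to\infty$.

So $(w_d^\top u_d)h_d(s)=\zeta-s$ diverges, while $(\ell_d^\top u_d)h_d(s)=K(\zeta)$ is tight. Hence $c=\ell_d^\top u_d/w_d^\top u_d\to0$. The function $K(t)=ct-c\,g_d^{-1}(t)$ is therefore almost monotone.

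*The first layer.* Assume $w_1^\top a_1\to0$. If $\ell_1^\top u_1=0$, then $H=0$. Otherwise,
$$g_1(s)-s=\kappa H(s),\qquad \kappa=w_1^\top u_1/\ell_1^\top u_1 .$$
It suffices to show that $\kappa$ stays away from zero. Suppose that $\kappa\to0$ along a subsequence. Then $g_1(\xi)-\xi\to0$.

Fix $r$ and work on the event $Y+ra_1\in S$. Put $X^*=f^{-1}(Y+ra_1)$. This is tight by Lemma A.3, and $f_1(X^*)=f_1(X)+ra_1$. Transferring the limit $g_1(\xi)-\xi\to0$ to $X^*$ gives
$$w_1^\top(X^*-X)=r\,w_1^\top a_1+o_P(1)\to0 .$$

Let $\delta\perp w_1$ be bounded and write $F=f_d\circ\dots\circ f_2$. Apply (11) at $X$ and at $X+\delta$, and use Lemma A.4. The factor $g_1'(\xi)$ cancels, leaving
$$\frac{q(X+\delta)}{q(X)}=\left|\frac{\det J_F(f_1(X)+\delta)}{\det J_F(f_1(X))}\right|(1+o_P(1)).$$
This statement transfers to $X^*$. The ratio of determinants is the same there, because $J_F$ is invariant along $a_1$. Hence
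$$\frac{q(X^*+\delta)\,q(X)}{q(X^*)\,q(X+\delta)}\to1 .$$

Let $(V,V^*)$ be a subsequential weak limit of $(X,X^*)$ restricted to the event, and let $w$ be the limit of $w_1$. Then $V^*-V\perp w$. Using the continuity of $q$ and a countable dense set of vectors $\delta$, we find that almost surely
$$q(V^*+\delta)=\frac{q(V^*)}{q(V)}\,q(V+\delta)\qquad\text{for all }\delta\perp w .$$
So $k\mapsto q(V+k(V^*-V))$ is a positive geometric sequence on $\mathbb Z$. Since $q$ vanishes at infinity, this forces $V^*=V$.

Thus $X^*-X\to0$ on the event. The law of $Y$ tends to $p$ in total variation, so the Claim applies to $f^{-1}=f_1^{-1}\circ F^{-1}$ with $a=a_1$. It gives $|g_1(\xi)|=|w_1^\top F^{-1}(Y)|\to\infty$. This contradicts $g_1(\xi)-\xi\to0$. ∎

#### Proof of Lemma A.6

(a) After subtracting $cs$, we may assume that $\phi$ is monotone. By tightness, we may truncate $\phi$ at $\pm L$ for a large fixed $L$. Choose $\epsilon\to0$ such that $|A'-A|\le\epsilon\theta$ w.h.p. Monotonicity gives
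$$\int|\phi(s+\epsilon\theta)-\phi(s-\epsilon\theta)|\,ds\le4L\epsilon\theta .$$
The integrand exceeds $\sqrt\epsilon\,\theta$ only on a set of measure at most $4L\sqrt\epsilon$. The variable $A$ avoids that set w.h.p.

(b) Cover $I$ by at most $B|I|/\theta+1$ intervals of length $\theta/B$. If $s<t$ are good points in one of them, then $t\in[s,s']$. Monotonicity of $\phi(s)-cs$ then gives $|\phi(t)-\phi(s)|=O(\theta)$. Each interval therefore contributes a set of diameter $O(\theta)$ for each sign. ∎

### A.4 Proof of Corollary 5.2

A block composes to a single planar flow, so $d$ blocks give an element of $\mathcal F_d$. Theorem 5.1 then gives the negative statement.

For the positive statement, use piecewise linear interpolation in Steps 5 and 6 of the proof of Lemma A.1. Each non-linearity is then continuous, piecewise linear and compactly supported. In a shear, such a function is a finite linear combination of shifted ReLUs, and the corresponding shears commute. In a layer with $w^\top u=1$, the profile is a composition of increasing maps $s\mapsto s+c\,\mathrm{ReLU}(s-s_0)$, obtained by removing its breakpoints one at a time. In both cases the layer is one block of ReLU planar flows. ∎
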